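# Constant-Depth Graph Neural Networks Approximate Uniform Facility Location Within 2 + ε

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian, Morris, Jegelka, and Sohler (2026) showed that a constant-depth message-passing neural network (MPNN) can approximate uniform facility location (UniFL) within a factor of $O(\log n)$. They also showed that deterministic MPNNs with independently sampled outputs cannot do better. We prove that random vertex features reduce the factor to $2+\varepsilon$, in every metric space, at a depth polynomial in $1/\varepsilon$ and independent of $n$. The result holds for ReLU networks with sum aggregation. With a few additional gates and aggregators, one network of fixed size works for instances of all sizes. The underlying algorithm is also a constant-round distributed $(2+\varepsilon)$-approximation with $O(\log n)$-bit messages. Finally, we show that $2$ is the optimal factor for algorithms in which each point looks only a constant multiple of its Mettu–Plaxton radius away.

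## 1 Introduction

An MPNN that solves a combinatorial problem is a distributed algorithm whose number of rounds is fixed before the instance is seen. It is therefore natural to ask which worst-case guarantees are possible when the depth does not grow with the input.

Qian et al. (2026) studied this question for the *uniform facility location problem* (UniFL). Their main guarantee (Proposition 3) gives, for each $n$, a constant-depth ReLU MPNN of width $O(n)$ whose opening probabilities yield an $O(\log n)$-approximation. Their Proposition 4 shows that this is tight for deterministic networks followed by independent sampling. They also give a recursive sampling scheme with an unspecified constant factor, but no bound independent of $n$ on its number of calls.

The distributed literature has a similar gap. Constant-round algorithms come with $O(1)$ guarantees, and we know of none that reaches even the factor $3$ of the sequential algorithm of Mettu and Plaxton (2003). Small factors come from parallel greedy algorithms. These visit logarithmically many distance scales and resolve conflicts between facilities at each of them.

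**Contributions** We show that a greedy algorithm for UniFL can work on all scales at once and resolve its conflicts in constantly many rounds.

1. We construct MPNNs with independent random vertex features that have depth $O(\varepsilon^{-7}\log^3(2/\varepsilon))$ and approximation factor $2+\varepsilon$ (Theorem 2). The input graph, the sampling of the output, and the unsupervised loss are those of Qian et al. By their lower bound, some added randomness is necessary.
2. We obtain the same factor in constantly many rounds of the broadcast CONGEST model (Corollary 3).
3. We prove that no *radius-local* algorithm has a factor below $2$ (Theorem 4). This class contains both our algorithm and the network in Proposition 3 of Qian et al.

*Together, these results identify 2 as the approximation threshold of radius-local algorithms for UniFL.*

### 1.1 Related work

**MPNNs** Random vertex features were studied by Sato et al. (2021), who used them to simulate local approximation algorithms on bounded-degree graphs, and by Abboud et al. (2021). Gonon et al. (2026) prove approximation rates for such networks. Like them, we replace indicators by continuous functions that are exact with high probability.

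**Facility location problem** In polynomial time, metric facility location can be approximated within the threshold $1.463\ldots$ of Guha and Khuller (1999); see Hajiaghayi et al. (2026) and the work cited there. The factor $1.861+\varepsilon$ is attainable in polylogarithmic parallel depth (Blelloch et al., 2011), and in CONGEST with a number of rounds that grows with $n$ (Briest et al., 2011). Pandit and Pemmaraju (2009) obtain factor $7$ in logarithmically many rounds. For uniform costs, $O(1)$-approximations in constantly many rounds were given by Gehweiler et al. (2014) and, in the massively parallel model, by Czumaj et al. (2024) and Bhore et al. (2026).

**Techniques** Our bids are those of the greedy algorithm of Jain et al. (2003), for which Cohen-Addad et al. (2025) gave a version with logarithmically many phases. Opening nearly disjoint stars simultaneously is the principle behind Blelloch et al. (2011). Radii with scaled opening costs appear in Archer et al. (2003), and Hajiaghayi et al. (2026) use radii as client penalties. Our last stage is a weighted version of the two opening rules of Czumaj et al. (2024), using exponential clocks (An et al., 2017) and distance-proportional sampling (Meyerson, 2001). The lower bound adapts the indistinguishability method of Kuhn et al. (2016); see also Coupette and Lenzen (2021) and the layered instances of Behnezhad et al. (2023). The main new ingredient is the analysis of a greedy process in which clients raise their budgets at different speeds.

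## 2 Background

**Basic notations** We write $t_+=\max\{t,0\}$ and $\mathrm{step}(t)=\mathbf 1[t>0]$. In a metric space $(\mathcal X,d)$ with $n$ points, $B(x,t)$ is the closed ball of radius $t$ around $x$.

**MPNNs** In each layer, a vertex aggregates messages from its neighbors and then updates its feature. A message is a function of the edge weight and the features of both endpoints. The *depth* is the number of layers. With *random features*, the initial feature vectors are independent and identically distributed. We use two types of networks.

- A *ReLU MPNN* uses sum aggregation. Its message and update functions are feed-forward ReLU networks (FNNs) whose depth is bounded by an absolute constant.
- An *arithmetic MPNN* may also use step, product, and quotient gates, max aggregation, and the aggregator
$$\{\!\{d_1,\dots,d_j\}\!\}\mapsto\max\Big\{t\in[0,1]:\sum_i(t-d_i)_+\le K\Big\}$$
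with a parameter $K$. Up to scaling and clipping, this is the threshold computed by sparsemax attention (Martins and Astudillo, 2016).

### 2.1 Uniform facility location

UniFL asks for a set $F\subseteq\mathcal X$ minimizing $|F|+\sum_x d(x,F)$. We denote the minimum by $\mathrm{Opt}$, so $\mathrm{Opt}\ge1$. The input graph $G$ joins the pairs at distance at most $1$, with distances as edge weights.

No optimal solution uses a connection longer than $1$. We therefore replace $d$ by the metric $\min\{1,d\}$, set $d(x,\emptyset)=1$, and define
$$\mathrm{cost}(F)=|F|+\sum_{x\in\mathcal X}d(x,F)\le n .$$

As in Qian et al., a network outputs probabilities $p_x$, and $F$ contains each $x$ independently with probability $p_x$. In a post-processing step, every point with no facility at distance less than $1$ opens itself. The resulting solution has objective value at most $\mathrm{cost}(F)$.

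Finally, let
$$\varphi_x(t)=\sum_{y\in\mathcal X}(t-d(x,y))_+ .$$
This function is convex and strictly increasing on $t\ge0$, with $\varphi_x(0)=0$. The *radius* $r_x$ of Mettu and Plaxton (2003) is the solution of $\varphi_x(r_x)=1$.

## 3 A constant-depth MPNN architecture with factor 2 + ε

We first give a distributed algorithm, then express it as an MPNN, and then state the lower bound. All proofs are in Appendix A.

### 3.1 A distributed greedy algorithm for the UniFL

Fix $\eta\in(0,1/200]$ and set
$$K=\frac{\ln(1/\eta)}{\eta},\qquad H=\frac{K^2}{\eta^2},\qquad \delta=\frac{\eta}{H},\qquad \kappa=\frac{1-\eta}{2},\qquad \theta=\frac1{1-\eta},$$
$$M=\Big\lceil\frac1{\eta\delta}\Big\rceil,\qquad N=\Big\lceil\log_{1+\eta}\frac K\eta\Big\rceil,\qquad \tau_k=(1+\eta)^{k-N}\quad(0\le k\le N).$$

The *cap* of $x$ is its radius for the inflated opening cost $K$, clipped at $1$:
$$\pi_x=\max\{t\in[0,1]:\varphi_x(t)\le K\}.$$
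For $A\subseteq\mathcal X$, put $\pi(A)=\sum_{x\in A}\pi_x$. Write $x\sim y$ if $d(x,y)\le\kappa(\pi_x+\pi_y)$. The *load* of $x$ is $\ell_x=\sum_{y\sim x}\pi_y$, and $x$ is a *hub* if $\ell_x>H$. The *bidders* of a point $f$ are
$$\Gamma(f)=\{x: x\text{ is not a hub and }d(x,f)\le\kappa\pi_x\}.$$
Any two bidders $x,y$ of the same point satisfy $x\sim y$.

**LocalGreedyFL**$(\mathcal X,d)$. All points execute each line in parallel.

1. Compute the caps, loads, and bidders. Set $S=\emptyset$.
2. For each *phase* $k=0,\dots,N$, repeat the following *round* $M$ times.
   - (a) Set $v_x=\min\{\tau_k\pi_x,\,d(x,S)\}$.
   - (b) Call $f$ *tight* if $g_f:=\sum_{x\in\Gamma(f)}(v_x-d(x,f))_+>\theta$.
   - (c) Let $m_x$ be the number of tight points $f$ with $x\in\Gamma(f)$.
   - (d) Add each tight $f$ to $S$ independently with probability $q_f=\delta\sum_{x\in\Gamma(f)}\pi_x/m_x$.
3. Set $v_x=\min\{\pi_x,d(x,S)\}$, and call $x$ *unserved* if $d(x,S)>\pi_x$. Draw independent exponential clocks $T_x$ of rate $v_x$, with $T_x=\infty$ if $v_x=0$.
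4. Return the set $F$ consisting of $S$, every $x$ with $T_x\le\eta$, and every unserved $x$ whose clock is the smallest in $B(x,\pi_x)$.

Only pairs at distance less than $1$ interact, so the algorithm runs on $G$. The number of rounds is $(N+1)M=O(\eta^{-7}\log^3(1/\eta))$.

**Proposition 1.** *On every UniFL instance, LocalGreedyFL returns a set $F$ with $\mathbb E[\mathrm{cost}(F)]\le(2+76\eta)\,\mathrm{Opt}$.*

The idea is as follows. Lines 3 and 4 serve every point at roughly its cap, at negligible opening cost. A point farther than $\pi_x/2$ from its optimal facility can therefore pay its cap and lose only a factor of $2$. For this reason, only bids over shorter distances are needed. The conflicts among these bids have bounded weighted degree on average, so constantly many rounds of sampling resolve them. Since the budget $\tau\pi_x$ is proportional to the cap, all distance scales advance together.

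The usual analysis of the greedy algorithm needs all active clients to have the same budget. Ours do not, and Lemma 7 replaces that analysis.

### 3.2 An MPNN architecture for UniFL

Each vertex stores its cap, whether it is a hub, and whether it belongs to $S$. Each of the lines 2(a)–2(d) is one aggregation over neighbors, and the random features supply the coins and clocks. The network outputs $p_x=\mathbf 1[x\in F]$.

**Training to solve UniFL** Let $y_1=x,y_2,\dots$ list the points at distance less than $1$ from $x$, in order of distance. For any weights, the expected cost conditioned on the random features is the loss of Qian et al.,
$$\sum_x\Big(p_x+\sum_j d(x,y_j)\,p_{y_j}\prod_{i<j}(1-p_{y_i})+\prod_j(1-p_{y_j})\Big).$$
One draw of the features thus gives an unbiased estimate of the expected cost. For ReLU MPNNs, this estimate is continuous and almost everywhere differentiable in the weights.

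**Approximation guarantees** The following is our main result. Expectations are over the features and the sampling of $F$.

**Theorem 2.** *For every $\varepsilon\in(0,1]$, there is $L=O(\varepsilon^{-7}\log^3(2/\varepsilon))$ such that the following hold.*

*(a) There is an arithmetic MPNN with random features and depth at most $L$, whose size and weights depend only on $\varepsilon$, such that on every UniFL instance of every size,*
$$\mathbb E[\mathrm{cost}(F)]\le(2+\varepsilon)\,\mathrm{Opt}.$$

*(b) For every $n$, there is a ReLU MPNN with random features, depth at most $L$, and width polynomial in $n$ and $1/\varepsilon$ that has the same guarantee on every instance with $n$ points.*

In the broadcast CONGEST model on $G$, each vertex knows $n$ and the weights of its edges. In each round, it sends one common message to all its neighbors.

**Corollary 3.** *UniFL has a randomized broadcast CONGEST algorithm with expected approximation factor $2+\varepsilon$ that uses $O(\varepsilon^{-7}\log^3(2/\varepsilon))$ rounds, messages of $O(\log(n/\varepsilon))$ bits, and only private randomness.*

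### 3.3 Optimality of the factor 2

Suppose that the points carry independent, identically distributed random labels. We call an algorithm *$R$-local* if $p_x$ is a function of $n$, of a random string shared by all points, and of the isomorphism class of the labeled metric space $B(x,Rr_x)$ rooted at $x$. There is no limit on computation. An algorithm is *radius-local* if it is $R$-local for some constant $R$.

The network in Proposition 3 of Qian et al. is $1$-local. So are the two rules of Czumaj et al. (2024) when applied to exact balls.

**Theorem 4.** *For every fixed $\eta$, LocalGreedyFL is radius-local. Conversely, for all $R\in\mathbb N$ and $\varepsilon>0$, there is an instance on which the post-processed solution of every $R$-local algorithm has expected objective value at least $(2-\varepsilon)\,\mathrm{Opt}$.*

## 4 Limitations and future directions

Theorem 2 concerns what a network can represent. We do not show that gradient descent finds these weights, and we report no experiments. The depth has not been optimized and is far above the depths used in practice.

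Theorem 4 does not cover all constant-depth MPNNs, because an edge of $G$ can be much longer than the radii of its endpoints. It is open whether a network of fixed size can use such edges to beat the factor $2$. Non-uniform opening costs and squared distances are also natural next cases.

## 5 Conclusion

Random vertex features improve the guarantee of constant-depth MPNNs for UniFL from $O(\log n)$ to $2+\varepsilon$, and the closed-form unsupervised loss still applies. Any algorithm with a factor below $2$ must look beyond every constant multiple of the radius.

## A Missing proofs

### A.1 Approximation factor of LocalGreedyFL

Fix an optimal solution $F^*$ and its partition of $\mathcal X$ into clusters $C_c$, for $c\in F^*$. Then
$$\mathrm{Opt}=\sum_{c\in F^*}\Big(1+\sum_{x\in C_c}d(x,c)\Big).$$
Part (ii) of the first lemma is a scaled form of a bound of Bădoiu et al. (2005).

**Lemma 5.** *(i) $|\pi_x-\pi_y|\le d(x,y)$ and $\pi_x\le Kr_x$ for all $x,y$. (ii) $\pi(\mathcal X)\le K\,\mathrm{Opt}$. (iii) The caps of the hubs sum to at most $2\eta\,\mathrm{Opt}$.*

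*Proof.* (i) If $\pi_x\ge d(x,y)$, the triangle inequality gives $\varphi_y(\pi_x-d(x,y))\le\varphi_x(\pi_x)\le K$. Hence $\pi_y\ge\pi_x-d(x,y)$ in all cases. Convexity gives $\varphi_x(Kr_x)\ge K$, so $\pi_x\le Kr_x$.

(ii) For $x\in C_c$, the inequality $\varphi_x(\pi_x)\le K$ implies
$$|C_c|\,\pi_x\le K+\sum_{y\in C_c}d(x,y)\le K+|C_c|\,d(x,c)+\sum_{y\in C_c}d(y,c).$$
Averaging over $x\in C_c$ yields $\pi(C_c)\le K+2\sum_{y\in C_c}d(y,c)$. Now sum over $c$ and use $K\ge2$.

(iii) If $y\sim x$ and $\pi_y\le\pi_x$, then $d(x,y)\le(1-\eta)\pi_x$, and so $\pi_y\le(\pi_x-d(x,y))/\eta$. For fixed $x$, the caps of all such $y$ therefore sum to at most $K/\eta$. Since $\sim$ is symmetric,
$$\sum_x\pi_x\ell_x\le2\sum_x\pi_x\sum_{y\sim x,\ \pi_y\le\pi_x}\pi_y\le\frac{2K^2}{\eta}\,\mathrm{Opt}.$$
Dividing by $H$ proves the claim. ∎

We analyze line 2 through the potential
$$\Phi=|S|+\sum_x v_x,\qquad v_x=\min\{\tau_k\pi_x,d(x,S)\},$$
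where $k$ is the current phase. A point $x$ is *live* in a round if $m_x\ge1$.

**Lemma 6.** *Condition on the state at the start of a round, and let $A$ be the set of live points. Then $q_f\le\eta$ for every tight $f$. In this round, the expected increase of $|S|$ is $\delta\,\pi(A)$, and the expected change of $\Phi$ is at most $0$.*

*Proof.* Points of $S$ have $g_f=0$ and are not tight. Each live point $x$ distributes exactly $\delta\pi_x$ among the values $q_f$. Thus $\sum_{f\text{ tight}}q_f=\delta\,\pi(A)$.

For a live point $y$, let $I_y$ be the set of tight $f$ with $y\in\Gamma(f)$. Only points $x\sim y$ contribute to $q_f$ for $f\in I_y$, and $y$ is not a hub. Hence
$$\sum_{f\in I_y}q_f\le\delta\ell_y\le\eta .$$
Every tight point lies in some $I_y$, so $q_f\le\eta$.

With probability at least $(1-\eta)q_f$, a given $f\in I_y$ is the only member of $I_y$ that opens. In that case $v_y$ decreases by at least $(v_y-d(y,f))_+$. These events are disjoint for fixed $y$, and no $v_y$ increases during a round. The expected decrease of $\sum_yv_y$ is therefore at least
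$$(1-\eta)\sum_{f\text{ tight}}q_f\,g_f\ \ge\sum_{f\text{ tight}}q_f,$$
which is the expected increase of $|S|$. ∎

Now fix an execution, and let $S_k$ be the set $S$ at the end of phase $k$. For $\tau\in[0,1]$, put $S(\tau)=S_k$, where $k$ is the smallest index with $\tau_k\ge\tau$. The function $\tau\mapsto d(x,S(\tau))$ is nonincreasing and left-continuous. Consequently, there is $s_x\in[0,1]$ with
$$\{\tau\in[0,1]:d(x,S(\tau))\ge\tau\pi_x\}=[0,s_x].$$

**Lemma 7.** *Let $c\in\mathcal X$ and $C\subseteq\mathcal X$, and define the bids*
$$b_x(\tau)=\big(\min\{\tau\pi_x,d(x,S(\tau))\}-d(x,c)\big)_+ .$$
*If $\sum_{x\in C}b_x(\tau)\le\theta$ for all $\tau\in[0,1]$, then*
$$\sum_{x\in C}s_x\pi_x\le2\theta+2\sum_{x\in C}d(x,c).$$

*Proof.* We integrate the hypothesis against a measure of mass at most $2$. Put
$$D=s_c,\qquad a=\frac{2D}{2+D},\qquad u=\min\{1,D(2+D)\},\qquad \rho=\frac2{(1+D)^2}.$$
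Let $\mu$ be the sum of an atom of mass $D$ at $a$, an atom of mass $1$ at $D$, and the measure with constant density $\rho$ on $[D,u]$. We first check that
$$\rho\,(u-D)\le1-D.\tag{1}$$
If $D(2+D)\le1$, the left side equals $2D/(1+D)$, and (1) is equivalent to $D(2+D)\le1$. Otherwise $u=1$ and $(1+D)^2>2$, so $\rho<1$. By (1), the mass of $\mu$ is at most $2$.

Fix $x\in C$, and write $s=s_x$, $z=d(x,c)/\pi_x$, and $\beta=b_x/\pi_x$. It suffices to prove
$$\int\beta\,d\mu\ge s-2z,\tag{2}$$
since multiplying (2) by $\pi_x$ and summing over $C$ gives the lemma.

Lemma 5(i) gives $1-z\le\pi_c/\pi_x\le1+z$. We use three facts.

- **(F1)** If $\tau\le s$, then $\beta(\tau)=(\tau-z)_+$. This follows from the definition of $s$.
- **(F2)** If $s<D$, then $\beta(D)\ge(D-(2+D)z)_+$. Indeed, the minimum in $b_x(D)$ equals $d(x,S(D))$, which is at least $d(c,S(D))-d(x,c)\ge D\pi_c-d(x,c)$.
- **(F3)** If $s\ge D$, then $s\le D+(1+D)z$. This is clear for $s=D$. Otherwise, every $\tau\in(D,s]$ satisfies
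$$s\pi_x\le d(x,S(\tau))\le d(x,c)+d(c,S(\tau))<d(x,c)+\tau\pi_c,$$
and we let $\tau$ decrease to $D$.

*Case 1: $s<a$.* Since $a\le D$, (F2) applies and gives
$$\beta(D)\ge(1+D/2)(a-2z)_+\ge s-2z.$$

*Case 2: $a\le s<D$.* By (F1) and (F2),
$$\int\beta\,d\mu\ge D(a-z)+(D-(2+D)z)_+ .$$
If $z\le a/2$, the right side equals $D-2z+D(a-2z)$. If $z>a/2$, it equals $D-2z+(2-D)(z-a/2)$. Both expressions are at least $D-2z>s-2z$.

*Case 3: $s\ge D$.* Define
$$\psi(t)=(D-t)_++\rho\int_D^{\min\{s,u\}}(\tau-t)_+\,d\tau .$$
By (F1), $\int\beta\,d\mu\ge\psi(z)$. By (1), $\psi$ is $2$-Lipschitz, so $\psi(t)+2t$ is nondecreasing. By (F3), $z\ge z_0:=(s-D)/(1+D)$. Hence (2) follows once we show
$$\psi(z_0)\ge s-2z_0=D-(1-D)z_0 .$$

If $s\le D(2+D)$, then $s\le u$ and $z_0\le D$. Evaluating the integral gives
$$\psi(z_0)=D-z_0+z_0\,\frac{2D-(1-D)z_0}{1+D}\ge D-z_0+Dz_0 .$$

If $s>D(2+D)$, then $u=D(2+D)$ and $z_0>D$. Dropping the positive part and using (1) gives
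$$\psi(z_0)\ge\rho\int_D^u(\tau-z_0)\,d\tau=D^2-\rho\,(u-D)(z_0-D)\ge D^2-(1-D)(z_0-D).$$
The last expression equals $D-(1-D)z_0$. ∎

**Lemma 8.** *The potential $\Phi_{\rm end}$ after line 2 satisfies $\mathbb E[\Phi_{\rm end}]\le(2+10\eta)\,\mathrm{Opt}$.*

*Proof.* Let $\alpha_x$ be the initial value $\tau_0\pi_x$ of $v_x$ plus all increases of $v_x$ at changes of phase. By Lemma 6, $\mathbb E[\Phi_{\rm end}]\le\mathbb E[\sum_x\alpha_x]$.

The increase at the start of phase $k\ge1$ is at most $(\tau_k-\tau_{k-1})\pi_x$. It is positive only if $d(x,S_{k-1})>\tau_{k-1}\pi_x$, which implies $\tau_{k-1}\le s_x$. Therefore
$$\alpha_x\le\pi_x\qquad\text{and}\qquad\alpha_x\le\tau_0\pi_x+(1+\eta)s_x\pi_x.\tag{3}$$

Say that $c\in F^*$ *fails* if, for some $k$, the value $g_c$ computed from $\tau_k$ and $S_k$ exceeds $\theta$. Let
$$W=\sum_{c\text{ fails}}\pi(C_c\cap\Gamma(c)).$$
Within a phase, $g_c$ does not increase. A failing center is thus tight in all $M$ rounds of some phase, and its bidders are live in those rounds. The clusters are disjoint, so $MW$ is at most the sum of $\pi(A)$ over all rounds. Lemma 6 now gives
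$$\mathbb E[W]\le\frac{\mathbb E|S_N|}{\delta M}\le\eta\,\mathbb E[\Phi_{\rm end}].$$

We split the points $x\in C_c$, over all $c\in F^*$, into four groups and apply (3).

- Hubs contribute at most $2\eta\,\mathrm{Opt}$ to $\sum_x\alpha_x$, by Lemma 5(iii).
- A non-hub $x\notin\Gamma(c)$ has $\alpha_x\le\pi_x<d(x,c)/\kappa=2\theta\,d(x,c)$.
- The points of $C_c\cap\Gamma(c)$ for failing $c$ contribute at most $W$ in total.
- If $c$ does not fail, then Lemma 7 applies to $C=C_c\cap\Gamma(c)$, because $b_x(\tau)\le b_x(\tau_k)$ for the smallest $\tau_k\ge\tau$. These points contribute at most $\tau_0\pi(C)+(1+\eta)\big(2\theta+2\sum_{x\in C}d(x,c)\big)$.

Since $\tau_0\le\eta/K$, Lemma 5(ii) gives $\tau_0\pi(\mathcal X)\le\eta\,\mathrm{Opt}$. Altogether,
$$(1-\eta)\,\mathbb E[\Phi_{\rm end}]\le\big(2\theta(1+\eta)+3\eta\big)\mathrm{Opt}.$$
The claim follows from $\eta\le1/200$. ∎

**Lemma 9.** *Conditioned on the set $S$ after line 2, $\mathbb E[\mathrm{cost}(F)]\le(1+32\eta)\,\Phi_{\rm end}$.*

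*Proof.* As $\tau_N=1$, the values $v_x$ in line 3 are those in $\Phi_{\rm end}$. The map $x\mapsto v_x$ is $1$-Lipschitz. Write $B_x=B(x,\pi_x)$. If $x$ is unserved, then $v_x=\pi_x<1$, so $\varphi_x(\pi_x)=K$ and
$$\sum_{y\in B_x}v_y\ge\sum_{y\in B_x}(\pi_x-d(x,y))=K.\tag{4}$$

*Opening cost.* We have $\Pr[T_x\le\eta]\le\eta v_x$. By (4), an unserved $x$ has the smallest clock in $B_x$ with probability at most $v_x/K\le\eta v_x$. Hence $\mathbb E|F|\le|S|+2\eta\sum_xv_x$.

*Connection cost.* If $x$ is served, then $d(x,F)\le d(x,S)=v_x$. Now let $x=x_0$ be unserved, and let $x_1$ have the smallest clock in $B_{x_0}$. For $j\ge1$, stop if $x_j$ is served or lies in $F$. Otherwise, let $x_{j+1}$ have the smallest clock in $B_{x_j}$. In that case $T_{x_j}>\eta$ and $T_{x_{j+1}}<T_{x_j}$, so the sequence is finite.

Lemma 5(i) gives $\pi_{x_j}\le2^j\pi_x$ and $d(x,x_j)\le(2^j-1)\pi_x$. Let $\mathcal E_j$ be the event that $x_j$ is defined and $T_{x_j}>\eta$. If the sequence stops at $x_j\in F$, then $\mathcal E_1,\dots,\mathcal E_{j-1}$ hold and $d(x,F)\le(2^j-1)\pi_x$. If it stops at a served $x_j\notin F$, then $\mathcal E_j$ holds too, and $d(x,F)\le(2^{j+1}-1)\pi_x$. In both cases,
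$$d(x,F)\le\pi_x\Big(1+\sum_{j\ge1}2^j\,\mathbf 1[\mathcal E_j]\Big).\tag{5}$$

Let $Y_j=T_{x_j}^2$ on $\mathcal E_j$, and $Y_j=0$ otherwise. By (4), $T_{x_1}$ is exponential with some rate $\lambda\ge K$. Since $K\eta=\ln(1/\eta)\ge1$,
$$\mathbb E[Y_1]=e^{-\lambda\eta}\Big(\eta^2+\frac{2\eta}\lambda+\frac2{\lambda^2}\Big)\le5\eta^3 .$$

Reveal the clocks one ball at a time. Suppose that $B_{x_0},\dots,B_{x_{j-1}}$ have been revealed, that $\mathcal E_j$ holds, and that $T_{x_j}=t$. All revealed clocks are at least $t$. Let $Z$ be the smallest unrevealed clock in $B_{x_j}$. Then $Y_{j+1}\le Z^2\,\mathbf 1[Z<t]$.

Conditionally, $Z$ is exponential or infinite. An exponential density is decreasing, so $Z$ conditioned on $Z<t$ is stochastically dominated by the uniform distribution on $[0,t]$. Thus $\mathbb E[Z^2\mathbf 1[Z<t]]\le t^2/3$. Since $\mathcal E_{j+1}\subseteq\mathcal E_j$, we get $\mathbb E[Y_{j+1}]\le\mathbb E[Y_j]/3$.

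It follows that $\Pr[\mathcal E_j]\le\mathbb E[Y_j]/\eta^2\le15\eta\,3^{-j}$. By (5), $\mathbb E[d(x,F)]\le(1+30\eta)v_x$. Adding the opening cost proves the lemma. ∎

*Proof of Proposition 1.* By Lemmas 8 and 9, the factor is at most $(1+32\eta)(2+10\eta)\le2+76\eta$. ∎

### A.2 Approximation capabilities of the MPNN architecture

*Proof of Theorem 2.* Set $\eta=\varepsilon/200$. The feature vector of $x$ contains the following independent variables: a uniform $U_x^{(j)}\in[0,1]$ for each round $j$, one more uniform $\sigma_x\in[0,1]$, and an exponential $E_x$ of rate $1$. It also contains $\ln E_x$. A tight point $f$ opens in round $j$ if $U_f^{(j)}<q_f$, and $T_x=E_x/v_x$. The update function supplies a vertex's own term in a sum or maximum.

**Part (a).** The cap $\pi_x$ is the sparsemax-type aggregator applied to the weights of the edges at $x$, together with $d(x,x)=0$. The quantity $1-d(x,S)$ is the maximum of $\mathbf 1[y\in S](1-d(x,y))$ over $x$ and its neighbors $y$.

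Each of $\ell_x$, $g_f$, $m_x$, and $q_f$ is a sum of messages built from constantly many gates. In $q_f$ we divide by $\max\{1,m_x\}$, which changes nothing when $f$ is tight.

The test $T_x\le\eta$ reads $E_x\le\eta v_x$. An unserved $x$ has the smallest clock in its ball exactly when no neighbor $y$ satisfies both $d(x,y)\le\pi_x$ and $E_yv_x<E_xv_y$. One more sum decides this.

Thus $O(NM)$ layers compute $p_x=\mathbf 1[x\in F]$. No dimension or weight depends on $n$, and Proposition 1 gives the guarantee.

**Part (b).** We round the metric, simulate the algorithm exactly using ReLU and step gates, and then remove the step gates.

*Rounding.* Let $\Delta=1/\lceil n/\eta\rceil$. For $x\ne y$, put
$$z_{xy}=\frac{d(x,y)}\Delta+1+\frac{\sigma_x+\sigma_y}2,\qquad d'(x,y)=\min\{1,\Delta\lceil z_{xy}\rceil\}=\Delta\sum_{i=0}^{1/\Delta-1}\mathrm{step}(z_{xy}-i).$$
Every message function can recompute $d'$ by this formula. For distinct $x,y,y'$,
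$$z_{xy'}\le\frac{d(x,y)+d(y,y')}\Delta+2\le z_{xy}+z_{yy'},$$
so $d'$ is a metric. Moreover, $d\le d'\le d+3\Delta$. Costs under $d$ are therefore at most costs under $d'$, and the optimum under $d'$ is at most $(1+3\eta)\mathrm{Opt}$. We run LocalGreedyFL on $d'$, and all quantities below refer to $d'$.

*Exact simulation.* Call a quantity *discrete* if it ranges over a set of size $\mathrm{poly}(n,1/\eta)$ that does not depend on the instance. Any function of constantly many discrete quantities is computed exactly by a two-layer ReLU FNN of polynomial width. To see this, map the finite domain injectively to a line by a linear function and interpolate piecewise linearly.

The values $\varphi_x(i\Delta)$, for $0\le i\le1/\Delta$, are sums of messages. They are multiples of $\Delta$ in $[0,n]$, hence discrete. Since $\varphi_x$ is linear between grid points,
$$\pi_x=\Delta\sum_{i=0}^{1/\Delta-1}\min\Big\{1,\Big(\frac{K-\varphi_x(i\Delta)}{\varphi_x((i+1)\Delta)-\varphi_x(i\Delta)}\Big)_+\Big\}.$$
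Each summand is a function of two discrete quantities. The cap is itself discrete, since it equals $1$ or $(K+j\Delta)/j'$ for integers $0\le j\le n/\Delta$ and $1\le j'\le n$.

Next, $d'(x,S)$ is $\Delta$ times the number of $i\in\{0,\dots,1/\Delta-1\}$ with $|S\cap B(x,i\Delta)|=0$. These cardinalities are sums of messages.

Every message needed for $\ell_x$, $g_f$, $m_x$, or $q_f$ is a function of constantly many of the following discrete quantities: a rounded distance, a cap, a distance to $S$, a count $m_x$, and a bit. The degree of the polynomial bounding the width therefore does not grow from layer to layer. The sums $\ell_x$, $g_f$, and $q_f$ need not be discrete, but they enter only comparisons, which are step gates.

For $x\notin S$, the value $v_x$ is positive and discrete, so the network can compute $\ln T_x=\ln E_x-\ln v_x$. The clock comparisons are again step gates, with points of $S$ masked out. We obtain a network of depth $O(NM)$ with sum aggregation that outputs $\mathbf 1[x\in F]$ through a final step gate.

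*Removing the step gates.* Replace each step gate by $t\mapsto(t/\omega)_+-(t/\omega-1)_+$, for a small $\omega>0$. This function takes values in $[0,1]$ and equals $\mathrm{step}(t)$ unless $0<t<\omega$. The two networks therefore agree unless some step gate of the exact network has its input in $(0,\omega)$.

For the rounding gates, this has probability at most $n^2\omega$, because each $z_{xy}$ has density at most $2$ on an interval of length $1$. For the other gates, condition on the variables $\sigma_x$. The gate inputs are then finitely many random variables whose joint law depends only on the graph $G$ with weights $d'$. Every real random variable $Z$ satisfies $\Pr[0<Z<\omega]\to0$ as $\omega\to0$, and there are only finitely many such weighted graphs on $n$ vertices.

Hence one value $\omega=\omega(n,\eta)$ makes the probability of disagreement at most $\eta/n$ on all instances with $n$ points. Every set costs at most $n$, and $\mathrm{Opt}\ge1$. The approximation factor is thus at most
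$$(2+76\eta)(1+3\eta)+\eta\le2+85\eta\le2+\varepsilon .\qquad∎$$

*Proof of Corollary 3.* Run LocalGreedyFL on $d'$ with all $\sigma_x=0$. Apart from $\ln T_x$, a vertex broadcasts only discrete quantities, which take $O(\log(n/\eta))$ bits.

Given $S$, the variables $\ln T_x$ for $x\notin S$ are independent and have densities at most $1$. Moreover, $v_x\in[\Delta,1]$ and $\Pr[|\ln E_x|>t]\le2e^{-t}$. Clipping and rounding these variables to $O(\log(n/\eta))$ bits therefore changes some comparison with probability at most $\eta/n$. The preceding calculation applies again. Post-processing takes one more round. ∎

### A.3 Lower bound for radius-local algorithms

We first construct a set system in which the sets of a partition look locally like a much larger family of nearly useless sets. We view a set system as its bipartite incidence graph, and we allow repeated sets.

**Lemma 10.** *For all integers $m\ge2$ and $J\ge1$, there is a system of $m$-element sets covering all its elements, with $P\ge m$ elements designated as main, such that:*

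1. *at most $P/m$ elements are not main;*
2. *$P/m$ of the sets, called good, partition the main elements, and every other set contains at most one main element;*
3. *there are at least $mP$ further sets, called decoys, such that all good sets and decoys have isomorphic rooted $J$-hop neighborhoods in the incidence graph.*

*Proof.* Start with a set $V_0$ of $m^2J$ main elements, partitioned into good sets. These sets form generation $0$. For $i=1,\dots,J$, take a set $Z_i$ of $m-1$ new elements and put $V_i=V_{i-1}\cup Z_i$. Generation $i$ consists of at least $m$ copies of $\{b\}\cup Z_i$ for each $b\in V_{i-1}$. Choose the multiplicities so that all elements of $V_{i-1}$ lie in equally many sets of generation at most $i$. The decoys are the sets of generation $1$. Properties 1 and 2 and the number of decoys are immediate.

*Color refinement.* On the incidence graph, let $\chi_0$ distinguish elements from sets. Let $\chi_{t+1}(v)$ consist of $\chi_t(v)$ and the multiset of $\chi_t$-colors of the neighbors of $v$. For a set, both $\chi_t$ and $\chi_{t+1}$ are determined by the multiset of $\chi_t$-colors of its elements.

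We claim that $\chi_t$ is constant on $V_{J-t}$ for $0\le t\le J$. This holds for $t=0$. Assume it for some $t<J$, put $h=J-t$, and take $b,b'\in V_{h-1}$.

- The elements $b$ and $b'$ lie in equally many sets of generation at most $h$. All these sets are $m$-subsets of $V_h$, so they share one $\chi_t$-color.
- For $i>h$, the degrees of $b$ and $b'$ agree both after generation $i-1$ and after generation $i$. Hence $\{b\}\cup Z_i$ and $\{b'\}\cup Z_i$ have the same multiplicity. They also have the same $\chi_t$-color, since $\chi_t(b)=\chi_t(b')$.

Thus $\chi_{t+1}(b)=\chi_{t+1}(b')$, which proves the claim. Taking $t=J-1$ shows that all good sets and decoys have the same $\chi_J$-color.

*Increasing the girth.* Given a graph $(V,E)$, form a lift on $V\times\mathbb Z_2^E$ by joining $(v,\zeta)$ to $(v',\zeta+\mathbf 1_e)$ for every edge $e=vv'$. A cycle in the lift projects to a closed non-backtracking walk that uses every edge an even number of times. The edges of this walk contain a cycle, so the girth at least doubles. Repeat until the girth exceeds $2J+1$. Lifted vertices inherit their roles. Lifting preserves colors, properties 1 and 2, and the ratio of decoys to main elements.

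All $J$-hop neighborhoods are now trees. Two roots with the same $\chi_J$-color have isomorphic trees, by the following standard argument (cf. Angluin, 1980). Match the trees level by level, so that matched vertices at depth $j$ have the same $\chi_{J-j}$-color. For $j<J$, two such vertices see equal multisets of $\chi_{J-j-1}$-colors. Their parents, if present, have the same such color, so their children can be matched as well. ∎

*Proof of Theorem 4.* **Locality of the algorithm.** By Lemma 5(i), $x\sim y$ implies $d(x,y)\le2\pi_x$, and $x\in\Gamma(f)$ implies $d(x,f)\le\pi_f$. The cap $\pi_x$, the value $v_x$, and the tests in lines 3 and 4 depend only on $B(x,\pi_x)$. Each step at $x$ therefore reads only points of $B(x,2\pi_x)$, whose caps are at most $3\pi_x$. After all $L=O(NM)$ steps, the decision at $x$ depends only on the labeled ball $B(x,3^L\pi_x)\subseteq B(x,3^LKr_x)$.

**The hard instance.** We encode a set system by distances, in the manner of Guha and Khuller (1999). Apply Lemma 10 with $J=4R$. Choose an integer $w>4R$ that is at least twice the number of sets. In the incidence graph, replace each element by $w$ pairwise nonadjacent *twins* with the same neighbors. The points of the instance are all twins and all sets, and
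$$d(x,y)=\min\{1/2,\ \mathrm{hops}(x,y)/w\}.$$

To bound the optimum, open all good sets and one set containing each non-main element. This costs at most $2P/m$. The twins pay at most $P+P/m$ in total. Each set is within two hops of an open set, so the sets pay at most $1\le P/m$ in total. Hence
$$\mathrm{Opt}\le P(1+4/m).$$

**Indistinguishability.** A set $e$ has $mw$ twins at distance $1/w$, so $r_e\le2/w$. Since $2R/w<1/2$, the ball $B(e,Rr_e)$ lies within $2R$ hops of $e$. Shortest paths between its points stay within $4R=J$ hops of $e$. By Lemma 10, these rooted balls are isometric for all good sets and decoys.

An $R$-local algorithm thus puts each of these sets into the sampled set $F$ with the same probability. There are at least $m^2$ times as many decoys as good sets. Writing $F_{\rm good}$ for the good sets in $F$, we get
$$\mathbb E|F|\ge m^2\,\mathbb E|F_{\rm good}|.\tag{6}$$

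**The cost.** Let $Y$ be the objective value after post-processing. Clearly $Y\ge|F|$. We claim that also
$$Y\ge2P-m\,|F_{\rm good}|.\tag{7}$$
If $F=\emptyset$, then all points open and $Y\ge wP\ge2P$. Otherwise post-processing opens nothing, because the diameter is at most $1/2$.

In the latter case, each of the $wP$ twins of main elements pays at least $2/w$, unless it is open or adjacent to an open set. Relative to the resulting total of $2P$, an open good set saves at most $m$. Any other open set saves at most $1$, and an open twin saves at most $2/w\le1$. The last two kinds of savings are offset by the opening costs, which proves (7).

Combining (6), (7), and $Y\ge|F|$ gives $\mathbb E[Y]\ge2P-\mathbb E[Y]/m$. Therefore
$$\frac{\mathbb E[Y]}{\mathrm{Opt}}\ge\frac2{(1+1/m)(1+4/m)},$$
which is at least $2-\varepsilon$ for sufficiently large $m$. ∎
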